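# On the Size of the Largest Error Ball in Channels with Many Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error ball of a sequence is the set of outputs that a channel can produce from it. In the known formulas for channels with few errors, sequences with many runs tend to have large balls. We ask whether this persists when insertions are numerous, and show that it is reversed shortly before the insertions fill the output space. Fix the alphabet size $q$ and the total number $k\ge1$ of deletions and substitutions. Let the input have length $n$ and the output length $qn-h$, where $\sqrt n\ll h\ll n$. For $0<\alpha<1$, the largest ball whose center has $(\alpha+o(1))n$ runs is asymptotically

$$\frac1{k!}\left[\Big(1-\frac{q+1}{3(q-1)^2}\,\alpha^2\Big)\frac{h^2}{q(q-1)n}\right]^k$$

times as large as an insertion sphere with the same output length. In this range, the maximum over all centers is asymptotic to the value at $\alpha=0$, and every maximizing center has $o(n)$ runs.

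## I. Introduction

A strand in a DNA storage system may suffer insertions, deletions and substitutions at once. Its possible outputs form its error ball. The sizes of these balls enter packing and covering bounds, and they are a first step in Levenshtein's sequence reconstruction problem [2].

For insertions alone, the size does not depend on the center [2]. For deletions alone, the cyclic sequence $01\ldots(q-1)01\ldots$ has the largest ball [3]. Mixed balls with few insertions and deletions were counted in [4], [5]. Abbasian, Mirmohseni and Nasiri Kenari [1] treated three mixed balls over general alphabets and asked for the extremal sizes. Pi and Zhang [7] found the minimum for all parameters. Their survey lists the maximum of a mixed ball only for one deletion with one insertion [6] and for two binary cases [5].

These formulas point in the same direction: where long runs and long alternating segments affect the ball, they shrink it. The same tendency is used for balls of fixed radius in [8]. But the number of insertions can grow to about $(q-1)n$ before the ball fills a constant fraction of the output space. This value is also the threshold for list decoding from insertions at positive rate [9]. It is natural to ask whether many runs still give large balls near this threshold.

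In this paper we show that they do not. We fix the numbers of deletions and substitutions and take output length $qn-h$ with $\sqrt n\ll h\ll n$. Theorem 1 bounds every ball by an explicit decreasing function of the number of runs of its center. Theorem 2 shows that the bound is asymptotically attained at every run density strictly between 0 and 1. The centers that we construct consist mostly of long runs and long alternating segments, the two features that are penalized when errors are few. To our knowledge, this is the first asymptotic formula for the largest mixed ball with linearly many insertions.

We follow greedy embeddings of the center into a random output. Such embeddings were studied as a particle system for periodic words by Bukh and Cox [10]. Exponential moments of a single greedy embedding of a Markov source were used for list decoding in [11]. Here the size of the ball is governed by how often two embeddings wait for different letters. We bound this frequency by a positive semidefiniteness argument, with a test vector built from the move-to-front list [12].

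Section II gives definitions and preliminaries. Section III proves the upper bound, Section IV proves the matching lower bound, and Section V concludes. Two technical estimates are proved in the appendices.

## II. Definitions, Preliminaries and Existing Results

### A. Definitions

Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$, and write $\boldsymbol\omega_{[a,b]}=\omega_a\ldots\omega_b$. A run is a maximal block of equal consecutive symbols, and $\rho(\boldsymbol\omega)$ is the number of runs of $\boldsymbol\omega$.

**Definition 1.** For $\boldsymbol\omega\in\Sigma_q^n$, the ball $\mathcal B_{s,d,t}(\boldsymbol\omega)$ consists of the sequences obtained from $\boldsymbol\omega$ by at most $s$ substitutions, exactly $d$ deletions and exactly $t$ insertions.

Throughout, $q,s,d$ are fixed and $k=s+d\ge1$. Implied constants may depend on them. We abbreviate the ball to $\mathcal B(\boldsymbol\omega)$. Its elements have length $m=n-d+t$. We put $h=qn-m$ and assume that, as $n\to\infty$,

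$$h/\sqrt n\to\infty,\qquad h/n\to0. \tag{1}$$

Let $V$ be the number of supersequences of length $m$ of a sequence of length $n$. Define

$$M=\frac1{k!}\Big(\frac{h^2}{q(q-1)n}\Big)^kV,\qquad c_q=\frac{q+1}{3(q-1)^2},\qquad \phi(\alpha)=\frac{q-1}q\,(1-c_q\alpha^2).$$

**Definition 2.** A *move-to-front list* is an ordering of $\Sigma_q$ in which a letter moves to the front whenever it occurs. The rank $R_c$ is the number of letters ahead of $c$, and $r_c=R_c-(q-1)/2$. For $\alpha\in[0,1]$, define $f\in\mathbb R^q$ by

$$f_c=\frac1q+\frac{2\alpha\, r_c}{q(q-1)}. \tag{2}$$

Since $\sum_c r_c=0$ and $\sum_c r_c^2=q(q^2-1)/12$, every ordering gives

$$\|f\|^2=\frac1q+\frac{(q+1)\alpha^2}{3q(q-1)}=1-\phi(\alpha). \tag{3}$$

### B. Preliminaries and Existing Results

Levenshtein's formula [2] is $V=\sum_{i=0}^{m-n}\binom mi(q-1)^i$. For comparison with our results, suppose that $\boldsymbol\omega$ has runs of lengths $\ell_i$ and maximal alternating segments of lengths $b_i$. By [4] and [1], respectively,

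$$|\mathcal B_{0,1,1}(\boldsymbol\omega)|=\rho(\boldsymbol\omega)\big(n(q-1)-1\big)+2-\sum_i\binom{b_i-1}2,$$

$$|\mathcal B_{1,0,1}(\boldsymbol\omega)|=1+(n+1)(q-1)+\Big(n^2-\sum_i\binom{\ell_i}2\Big)(q-1)^2.$$

We use two consequences of Definition 1. Every element of $\mathcal B(\boldsymbol\omega)$ contains $\boldsymbol\omega$ with at most $k$ symbols omitted. Conversely, a sequence of length $m$ lies in $\mathcal B(\boldsymbol\omega)$ if it has a subsequence of length $n$ within Hamming distance $k$ of $\boldsymbol\omega$. Here and below, "contains" means "contains as a subsequence".

Let $\mathbf y=y_1y_2\ldots$ have independent uniform symbols. Let $F(l,v)$ be the probability that $\mathbf y_{[1,v]}$ contains a given sequence of length $l$, with $F(l,v)=0$ for $v<l$. Thus $V=q^mF(n,m)$. Put

$$\lambda=\frac h{m-n},\qquad z=\frac q{q+\lambda},\qquad p=\frac{1+\lambda}{q+\lambda}=\frac nm,\qquad x=\lambda\sqrt n .$$

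Under (1) we have $\lambda\to0$, $x\to\infty$ and

$$M\sim\frac{(\phi(0)x^2)^k}{k!}\,V. \tag{4}$$

**Lemma 1.** Assume (1) and fix $\theta>0$. Uniformly in integers $0\le a\le(1-\theta)n$ and $u\ge0$,

$$\frac{F(n-a,m-u)}{F(n,m)}=(1+\lambda)^az^u\sqrt{\frac n{n-a}}\left[\exp\Big(-\frac{(u-a/p)^2}{2q(q-1)(n-a)}\Big)+o(1)\right].$$

*Proof.* The time needed to embed $l$ symbols greedily is a sum of $l$ independent geometric variables with parameter $1/q$. Let $N_l$ be such a sum with parameter $p$. The identity $(1+\lambda)z^j\frac1q(1-\frac1q)^{j-1}=p(1-p)^{j-1}$ gives

$$F(l,v)=(1+\lambda)^{-l}z^{-v}\sum_{i\ge0}z^i\,\mathbb P(N_l=v-i).$$

Since $p\to1/q$, the local limit theorem gives, uniformly in $v$ and in $\theta n\le l\le n$,

$$\sqrt{2\pi q(q-1)l}\;\mathbb P(N_l=v)=\exp\Big(-\frac{(v-l/p)^2}{2q(q-1)l}\Big)+o(1).$$

The exponential is $O(n^{-1/2})$-Lipschitz in $v$. The distribution $(1-z)z^i$ has mean $q/\lambda=o(\sqrt n)$, so averaging over $i$ changes the exponential by $o(1)$. Apply this to $(l,v)=(n-a,m-u)$ and to $(n,m)$, and divide. ∎

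## III. An Upper Bound on the Ball Size

**Theorem 1.** Assume (1). Uniformly in $\boldsymbol\omega\in\Sigma_q^n$,

$$|\mathcal B_{s,d,t}(\boldsymbol\omega)|\le\left[\Big(1-c_q\frac{\rho(\boldsymbol\omega)^2}{n^2}\Big)^k+o(1)\right]M .$$

For a sequence $\mathbf v$, let $T_j(\mathbf v)$ be the least $u$ such that $\mathbf y_{[1,u]}$ contains $\mathbf v$ with at most $j$ symbols omitted. Put

$$\Lambda_j(\mathbf v)=(1+\lambda)^{|\mathbf v|}\,\mathbb E\,z^{T_j(\mathbf v)},$$

so that $\Lambda_0=1$. The proof uses the bounds on $\Lambda_j$ in Lemmas 2 and 5 below.

*Proof of Theorem 1.* Let $L=\lceil\lambda^{-2}\log\log x\rceil=o(n)$. Cut $\boldsymbol\omega$ into blocks $\mathbf v_1,\ldots,\mathbf v_N$ with lengths between $L$ and $2L$. Then $N\le x^2$ for large $n$.

If $\mathbf y_{[1,m]}\in\mathcal B(\boldsymbol\omega)$, there are $k_1+\cdots+k_N=k$ such that the blocks embed one after another by time $m$, with at most $k_i$ omissions in block $i$. Fix $(k_i)$ and finish each block as early as possible. The times used are independent and distributed as $T_{k_i}(\mathbf v_i)$.

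The blocks with $k_i>0$ have total length $a=o(n)$. Given their total time $u$, the probability of finishing by time $m$ is $F(n-a,m-u)$. Lemma 1 therefore gives

$$\frac{|\mathcal B(\boldsymbol\omega)|}V\le(1+o(1))\sum_{k_1+\cdots+k_N=k}\ \prod_i\Lambda_{k_i}(\mathbf v_i).$$

There are $O(N^{k-1})$ terms with some $k_i\ge2$. By Lemma 2, each is at most $(\log x)^{O(1)}$, so together they are $o(x^{2k})$.

The other terms sum to at most $\frac1{k!}\big(\sum_i\Lambda_1(\mathbf v_i)\big)^k$. The function $\phi$ is concave and decreasing on $[0,1]$, and $\sum_i\rho(\mathbf v_i)\ge\rho(\boldsymbol\omega)$. Hence Lemma 5 gives

$$\sum_i\Lambda_1(\mathbf v_i)\le\big(\phi(\rho(\boldsymbol\omega)/n)+o(1)\big)x^2 .$$

The theorem follows from (4). ∎

In the rest of this section, $\mathbf v\in\Sigma_q^L$ is arbitrary and $0<\lambda\le1$.

**Lemma 2.** For $j\le k$, we have $\Lambda_j(\mathbf v)\le\exp\big(O(1+\lambda^2L)\big)$.

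*Proof.* Extend $\mathbf v$ to an infinite sequence. Let $Y^j_u$ be the length of its longest prefix that $\mathbf y_{[1,u]}$ contains with at most $j$ omissions. Then $Y^j_0=j$ and

$$Y^j_{u+1}=\max\big\{Y^j_u+\mathbb 1[y_{u+1}=v_{Y^j_u+1}],\ Y^{j-1}_{u+1}+1\big\},$$

where the second entry is absent for $j=0$.

For each $j$, the indicators are independent with mean $1/q$. Let $\Gamma_j$ be the largest absolute deviation of their partial sums from the mean up to time $qL$. Looking at the last time when $Y^j=Y^{j-1}+1$, we obtain by induction

$$Y^j_u\le j+u/q+2(\Gamma_0+\cdots+\Gamma_j)\qquad(u\le qL).$$

Thus $L-T_j/q\le j+2\sum_{i\le j}\Gamma_i$. Since $1+\lambda\le z^{-q}\le e^\lambda$, it follows that

$$\Lambda_j(\mathbf v)\le\mathbb E\exp\Big(\lambda j+2\lambda\sum_{i\le j}\Gamma_i\Big).$$

Now use Hölder's inequality and Hoeffding's maximal inequality $\mathbb P(\Gamma_i\ge w)\le2e^{-2w^2/(qL)}$. ∎

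To estimate $\Lambda_1$ sharply, we pass to continuous time and add a little independent noise.

**Definition 3.** Let $0\le\varepsilon<1$. Give each letter a Poisson clock of rate $1-\varepsilon$ and each position in $[1,L]$ a Poisson clock of rate $\varepsilon$, all independent. Position $a$ *rings* when its own clock or that of $v_a$ rings.

Given $J\subseteq[1,L]$, two pointers $X\le Y$ start at 1. A pointer at $a$ moves to $a+1$ when $a$ rings. Whenever the pair is at $(a,a)$ with $a\in J$, the pointer $Y$ is at once *pushed* to $a+1$. The process stops at the time $T$ when $Y=L+1$. Put

$$\Lambda^\varepsilon(J)=(1+\lambda)^L\,\mathbb Ee^{-\lambda T}.$$

By the greedy recursion above, $T$ is the first time by which $1,\ldots,L$ have rung one after another, with at most one element of $J$ left out. For $\varepsilon=0$, uniform letters arrive at rate $q$, so $\Lambda^0([1,L])=\Lambda_1(\mathbf v)$.

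The pointer $X$ moves at rate 1. Let $\tilde{\mathbb P}$ be the *tilted* law, in which every transition that moves $X$ has its rate multiplied by $1+\lambda$. Its density is $(1+\lambda)^{X_T-1}e^{-\lambda T}$, so

$$\Lambda^\varepsilon(J)=\tilde{\mathbb E}(1+\lambda)^{Y_T-X_T}. \tag{5}$$

The next lemma shows that we may add the noise and then allow omissions only in a sparse random set. Its first step is a decorrelation argument in the spirit of McDiarmid's comparison theorem [13].

**Lemma 3.** Fix $\varepsilon\in(0,1)$. Let $\mathbf J$ contain each position independently with probability

$$\eta=\frac{2\varepsilon}{2\varepsilon+(1+\lambda)(1-\varepsilon)}\ge\varepsilon,$$

and put $\bar\Lambda=\mathbb E\,\Lambda^\varepsilon(\mathbf J)$. Then, uniformly in $L$ and $\mathbf v$,

$$\Lambda_1(\mathbf v)\le1+\big(1+O_\varepsilon(\lambda^{\varepsilon/4})\big)\bar\Lambda .$$

*Proof.* We first show that $\Lambda_1(\mathbf v)\le\Lambda^\varepsilon([1,L])$. In the noiseless model, let $\tau_a$ be the time needed for $a,\ldots,L$ to ring in order with at most one omission. Let $\tau'_b$ be the time needed for $b,\ldots,L$ with none. Put

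$$Q(a,b)=\mathbb E\max\{e^{-\lambda\tau_a},e^{-\lambda\tau'_b}\}.$$

For $a<b$, this is $\mathbb Ee^{-\lambda T}$ for pointers started at $(a,b)$ with $J=[1,L]$. Also $Q(a,a)=Q(a,a+1)$. Hence $e^{-\lambda u}Q(X_u,Y_u)$, stopped at $T$, is a martingale in the noiseless model.

The noise changes the generator only where $v_a=v_b$. There it adds

$$\varepsilon\big[Q(a+1,b)+Q(a,b+1)-Q(a,b)-Q(a+1,b+1)\big].$$

This is nonnegative, because the two entries of the maximum are nondecreasing in $a$ and in $b$. With noise the process is therefore a bounded submartingale, which proves the claim.

Next we compare $[1,L]$ with $\mathbf J$. Write $\mathbf J_a=\mathbf J\cap[a+1,L]$ and

$$D_a=\mathbb E\big[\Lambda^\varepsilon(\{a\}\cup\mathbf J_a)-\Lambda^\varepsilon(\mathbf J_a)\big].$$

Since $e^{-\lambda T}$ is a maximum over the allowed omissions,

$$0\le D_a\le\Lambda^\varepsilon(\{a\})-\Lambda^\varepsilon(\emptyset)=\lambda.$$

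Moreover, $\eta D_a=\mathbb E[\Lambda^\varepsilon(\mathbf J_{a-1})-\Lambda^\varepsilon(\mathbf J_a)]$, so $\eta\sum_aD_a=\bar\Lambda-1$.

Let $\pi_a$ be the tilted probability that the process with $J=[1,L]$ lands on $(a,a)$. The processes for $[1,a]\cup\mathbf J_a$ and $[1,a-1]\cup\mathbf J_{a-1}$ agree unless they land on $(a,a)$ and $a\notin\mathbf J$. In that case they continue as the processes for $\{a\}\cup\mathbf J_a$ and $\mathbf J_a$, both of which land on $(a,a)$ with certainty. By (5) and the Markov property, the expected values of $\Lambda^\varepsilon$ for the first two sets differ by $(1-\eta)\pi_aD_a$. Summing over $a$ gives

$$\Lambda^\varepsilon([1,L])-\bar\Lambda=(1-\eta)\sum_a\pi_aD_a .$$

Appendix A proves that

$$\pi_a=O(\lambda^{\varepsilon/4})\qquad\text{for }a>1/\lambda. \tag{6}$$

The terms with $a\le1/\lambda$ contribute at most 1, and the others contribute $O(\lambda^{\varepsilon/4}\bar\Lambda/\eta)$. ∎

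The number of runs enters through the following inequality. Put $\chi_a=\mathbb 1[a<L,\ v_a\ne v_{a+1}]$.

**Lemma 4.** Let each letter ring at rate 1. A ringing letter moves to the front of the list, and a pointer at $a$ advances when $v_a$ rings. Let $\mathcal A$ be the generator of this process. There is a function $\Phi$ of the pointer and the list, with $0\le\Phi\le q$, such that for every $a\le L$,

$$\mathcal A\Phi\ge\frac{q+1}6\chi_a-r_{v_a}.$$

*Proof.* Let $c=v_a$. If $\chi_a=1$, let $c'=v_{a+1}$, and let $S$ count the letters other than $c$ that are ahead of $c'$. Otherwise let $S=0$. Put $R=R_{v_a}$, and set $R=S=0$ at position $L+1$.

Each of the $q-1-R$ letters behind $c$ raises $R$ by one when it rings. When $c$ rings, the pointer advances and $R$ becomes $\chi_a(1+S)$. Thus

$$\mathcal AR=-2r_c+\chi_a(1+S).$$

Suppose that $\chi_a=1$. Each of $q-2-S$ letters raises $S$ by one. The letter $c'$ resets $S$ to zero, and $c$ replaces it by a nonnegative value. Hence

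$$\mathcal AS\ge\chi_a(q-2-3S),$$

which also holds when $\chi_a=0$. Take $\Phi=R/2+S/6$. ∎

**Lemma 5.** If $\lambda\to0$ and $\lambda^2L\to\infty$, then uniformly in $\mathbf v\in\Sigma_q^L$,

$$\Lambda_1(\mathbf v)\le\big(\phi(\rho(\mathbf v)/L)+o(1)\big)\lambda^2L .$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put $\alpha=\rho(\mathbf v)/L$. We realize $\bar\Lambda$ by two conditionally independent particles, as in the two-point motion of a stochastic flow [14].

Let $Z,Z'$ start at 1. They share the letter clocks of rate $1-\varepsilon$, and each has a private clock of rate $\varepsilon$. Each advances when its private clock rings or the letter at its position rings. There are no pushes. The letter clocks also drive a move-to-front list with a fixed initial order. Let $T$ be the first time at which either pointer reaches $L+1$, and put $G=|Z-Z'|$.

Tilt this process by multiplying by $1+\lambda$ the rate of every transition that raises $\min(Z,Z')$. Off the diagonal, the sorted pair now moves as the tilted pair $(X,Y)$. From $(a,a)$ it goes to $(a,a+1)$ with probability $\eta$, and otherwise to $(a+1,a+1)$. This is the rule for the random set $\mathbf J$. By (5),

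$$\bar\Lambda=\tilde{\mathbb E}(1+\lambda)^{G_T}.$$

*Step 1: reduction to the time spent on different letters.* Let $\sigma=1$ if $v_Z\ne v_{Z'}$, and let $\sigma=\varepsilon$ otherwise. When $G>0$, it rises at rate $\sigma$ and falls at rate $(1+\lambda)\sigma$. So $(1+\lambda)^G-\lambda G$ has drift $\lambda^2\sigma$ when $G>0$. Its drift is zero when $G=0$. Therefore

$$\bar\Lambda\le1+\lambda\tilde{\mathbb E}G_T+\lambda^2\,\tilde{\mathbb E}\int_0^T\big(\varepsilon+\mathbb 1[v_Z\ne v_{Z'}]\big)\,du. \tag{7}$$

Each pointer moves at a rate in $[1,1+\lambda]$, so $\tilde{\mathbb E}T\le L$. Jensen's inequality gives $\lambda\tilde{\mathbb E}G_T\le2\log\bar\Lambda$. Then (7) gives $\bar\Lambda=O(\lambda^2L)$, and hence $\tilde{\mathbb E}G_T=o(\lambda L)$.

*Step 2: positivity.* Before tilting, $\min(Z,Z')$ rises at rate $1-\varepsilon\mathbb 1[Z=Z']$. On $\{T>u\}$, the density of the tilted law up to time $u$ is therefore

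$$(1+\lambda)^{\min(Z_u,Z'_u)-1}\exp\Big(-\lambda u+\lambda\varepsilon\int_0^u\mathbb 1[Z_w=Z'_w]\,dw\Big).$$

Under the untilted law, run each pointer until it reaches $L+1$, and condition on the letter clocks. The two paths are then independent and identically distributed, and the vector $f$ of (2) at time $u$ is determined. Write $e_c$ for the unit vectors of $\mathbb R^q$. Each of the following is a positive semidefinite kernel in the two paths:

$$(1+\lambda)^{\min(Z_u,Z'_u)},\qquad \exp\Big(\lambda\varepsilon\int_0^u\mathbb 1[Z_w=Z'_w]\,dw\Big),$$

$$\mathbb 1[Z_u\le L]\,\mathbb 1[Z'_u\le L]\,\big\langle e_{v_{Z_u}}-f,\ e_{v_{Z'_u}}-f\big\rangle .$$

Indeed, the first is a nonnegative combination of the kernels $\mathbb 1[Z_u\ge i]\mathbb 1[Z'_u\ge i]$. The second is the exponential of an inner product, and the third is an inner product.

By the Schur product theorem, their product is positive semidefinite. Its expectation at two independent identically distributed paths is thus nonnegative. Averaging over the clocks and integrating over $u$, we get

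$$\tilde{\mathbb E}\int_0^T\mathbb 1[v_Z\ne v_{Z'}]\,du\le\tilde{\mathbb E}\int_0^T\big(1+\|f\|^2-f_{v_Z}-f_{v_{Z'}}\big)\,du. \tag{8}$$

*Step 3: the ranks.* By time $T$, the pointer $Z$ has crossed at least $\rho(\mathbf v)-1-G_T$ run boundaries. Its rate is at most $1+\lambda$, so

$$\tilde{\mathbb E}\int_0^T\chi_Z\,du\ge(\alpha-o(1))L.$$

The tilted transition rates of $Z$ and the list differ from those in Lemma 4 by $O(\varepsilon+\lambda)$ in total. Dynkin's formula for the bounded function $\Phi$ gives

$$\tilde{\mathbb E}\int_0^Tr_{v_Z}\,du\ge\Big(\frac{q+1}6\alpha-O(\varepsilon)-o(1)\Big)L .$$

The same holds for $Z'$. Put $\kappa=\frac{q+1}{3q(q-1)}$. By (2) and (3), the integrand on the right of (8) equals

$$1-\frac1q+\kappa\alpha^2-\frac{2\alpha}{q(q-1)}\big(r_{v_Z}+r_{v_{Z'}}\big).$$

Its expected integral is at most $\big(1-\frac1q-\kappa\alpha^2+O(\varepsilon)+o(1)\big)L$, and $1-\frac1q-\kappa\alpha^2=\phi(\alpha)$.

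Now (7) and Lemma 3 give $\Lambda_1(\mathbf v)\le(\phi(\alpha)+O(\varepsilon)+o(1))\lambda^2L$. The constant in $O(\varepsilon)$ depends only on $q$, and $\varepsilon$ is arbitrary. ∎

## IV. The Largest Ball Size

**Theorem 2.** Assume (1), and let $\rho_n$ be integers with $\rho_n/n\to\alpha\in(0,1)$. Then

$$\max_{\boldsymbol\omega\in\Sigma_q^n:\ \rho(\boldsymbol\omega)=\rho_n}|\mathcal B_{s,d,t}(\boldsymbol\omega)|\sim(1-c_q\alpha^2)^kM .$$

The centers are drawn from the following source.

**Definition 4.** Fix $\delta\in(0,1)$. Define a distribution on $\Sigma_q^2$ by

$$\nu(c,c)=\frac{1-\alpha}q,\qquad \nu(c,c')=\frac\alpha{q(q-1)}\quad(c\ne c').$$

Draw $\xi_1$ from $\nu$. With probability $1-\delta$, obtain $\xi_{a+1}$ by swapping the coordinates of $\xi_a$. Otherwise *refresh*, by drawing $\xi_{a+1}$ independently from $\nu$. Let $\omega_a$ be the first coordinate of $\xi_a$.

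Between refreshes, the sequence is constant or alternating. All transition probabilities of $\xi$ are positive. By the ergodic theorem, the run density is almost surely

$$\alpha_\delta=(1-\delta)\alpha+\delta(1-1/q).$$

A *free pointer* reads $\mathbf y$ and advances exactly when it reads the next symbol of its sequence, which we call its *awaited* letter. Run free pointers on two independent copies of the source, with the same $\mathbf y$. The states at their awaited positions form a finite Markov chain, the *pair chain*.

From any state, one step can make the awaited letters equal, and the next can lead to any state. So the pair chain is irreducible and aperiodic. Let $\beta>0$ be its stationary probability that the awaited letters differ.

Now take one infinite sequence $\boldsymbol\omega$ from the source, independent of $\mathbf y$. Let $X^j_u$ be the largest $a$ such that $\mathbf y_{[1,u]}$ has a subsequence of length $a$ within Hamming distance $j$ of $\boldsymbol\omega_{[1,a]}$. Put

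$$W^j_u=(1+\lambda)^{X^j_u}z^u,\qquad A^j_u=\mathbb EW^j_u,$$

where the expectation is over both sequences. Lemmas 6 and 7 below evaluate $\beta$ and $A^j_u$.

*Proof of Theorem 2.* By Theorem 1, only the lower bound is needed. Fix $\theta\in(0,1/2)$, and take $\delta$ so small that

$$0<\alpha-(1-\theta)\alpha_\delta<\theta. \tag{9}$$

Put $U=\lfloor(1-2\theta)m\rfloor$, $n'=\lfloor(1-\theta)n\rfloor$ and $X=X^k_U$. Define

$$\Psi(\boldsymbol\omega)=\mathbb E_{\mathbf y}\Big[\mathbb 1[X<n']\,\frac{F(n-X,m-U)}{F(n,m)}\Big].$$

This depends only on $\boldsymbol\omega_{[1,n']}$. Let $\boldsymbol\omega'\in\Sigma_q^n$ be any extension of that prefix. If $X<n'$ and $\mathbf y_{[U+1,m]}$ contains $\boldsymbol\omega'_{[X+1,n]}$, then $\mathbf y_{[1,m]}\in\mathcal B(\boldsymbol\omega')$. Hence

$$|\mathcal B(\boldsymbol\omega')|\ge V\,\Psi(\boldsymbol\omega). \tag{10}$$

To evaluate $\mathbb E\Psi$, let $\mathbb P^*$ be the law with density $W^k_U/A^k_U$. For fixed real $\zeta$, define $\lambda'$ by $1+\lambda'=(1+\lambda)e^{\zeta/\sqrt n}$. Then $\lambda'\sim\lambda$. Applying Lemma 7 to both parameters gives

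$$\mathbb E^*e^{\zeta X/\sqrt n}=\frac{A^k_U(\lambda')}{A^k_U(\lambda)}\Big(\frac{q+\lambda'}{q+\lambda}\Big)^U\sim\big(1-p+pe^{\zeta/\sqrt n}\big)^U .$$

Under $\mathbb P^*$, the variable $(X-pU)/\sqrt n$ therefore converges to a centered normal law with variance $(1-2\theta)(q-1)/q$. With $\mathcal N$ standard normal, Lemma 1 gives

$$\frac{\mathbb E\Psi}{A^k_U}\to\frac1{\sqrt{2\theta}}\,\mathbb E\exp\Big(-\frac{1-2\theta}{4\theta}\mathcal N^2\Big)=1 .$$

By Lemma 7, $\mathbb E\Psi\sim\big((1-2\theta)\beta x^2\big)^k/k!$.

By (10) and Theorem 1, $\Psi=O(x^{2k})$ uniformly. With probability tending to one, the prefix has $(\alpha_\delta+o(1))n'$ runs. Thus some prefix with this many runs has $\Psi\ge(1-o(1))\mathbb E\Psi$.

The last $n-n'$ symbols can add any number of runs from $0$ to $n-n'$. By (9), we can choose them so that $\rho(\boldsymbol\omega')=\rho_n$. Apply (10), and let first $\delta\to0$ and then $\theta\to0$. Lemma 6 and (4) finish the proof. ∎

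**Corollary 1.**

(i) Under (1), $\max_{\boldsymbol\omega}|\mathcal B_{s,d,t}(\boldsymbol\omega)|\sim M$. Any centers whose balls have size $(1-o(1))M$ have $o(n)$ runs.

(ii) For every $\gamma>0$ there is $\tau_0<q-1$ with the following property. If $\tau\in(\tau_0,q-1)$ is fixed, $t=\lfloor\tau n\rfloor$ and $n$ is large, then every center of a largest ball has at most $\gamma n$ runs.

*Proof.* For (i), combine Theorem 1 with Theorem 2 for arbitrarily small $\alpha$. If (ii) fails, choose counterexamples with $\tau_i\to q-1$ and with $n_i$ so large that $(q-1-\tau_i)\sqrt{n_i}\to\infty$. They satisfy (1) and contradict (i). ∎

**Lemma 6.** As $\delta\to0$, we have $\beta\to\phi(\alpha)$.

*Proof.* Call the set $\{c,c'\}$ the type of the state $(c,c')$, and let $\bar\nu$ be its law under $\nu$. Let $\mu$ be the stationary joint law of the two types in the pair chain.

In one step, each copy refreshes with probability $\delta/q$, whatever its state. Both refresh with probability at most $\delta^2$. Thus both marginals of $\mu$ equal $\bar\nu$, and

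$$\mu=(1-2\delta/q)\mu+(2\delta/q)\,\bar\nu\otimes\bar\nu+O(\delta^2).$$

Hence $\mu=\bar\nu\otimes\bar\nu+O(\delta)$.

Run the stationary chain for $K$ more steps. Except with probability $O(K\delta+(1-1/q)^K)$, no refresh occurs and every letter is read. A copy of type $\{c\}$ then awaits $c$. A copy whose type has two letters awaits the one that was read less recently.

Given the letters read, a copy with type distributed as $\bar\nu$ therefore awaits $c$ with probability

$$\frac{1-\alpha}q+\frac{2\alpha R_c}{q(q-1)}=f_c .$$

So $1-\beta=\|f\|^2+O(K\delta+(1-1/q)^K)$. Let $\delta\to0$ and then $K\to\infty$, and use (3). ∎

**Lemma 7.** Fix $\alpha$ and $\delta$. Let $\lambda\to0$ be any sequence with $x=\lambda\sqrt n\to\infty$, and put $z=q/(q+\lambda)$. For $j\le k$, uniformly in $U\le qn$,

$$A^j_U=\frac1{j!}\Big(\frac{\beta\lambda^2U}q\Big)^j+o(x^{2j}).$$

*Proof.* We have $X^j_0=0$, $X^{j-1}_u\le X^j_u$ and

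$$X^j_{u+1}=\max\big\{X^j_u+\mathbb 1[y_{u+1}=\omega_{X^j_u+1}],\ X^{j-1}_u+1\big\}, \tag{11}$$

where the second entry is absent for $j=0$. Each pointer moves by at most one per step.

Split the step into the free move and a push $\Delta^j_{u+1}\in\{0,1\}$, with $\Delta^0=0$. After a push of pointer $j$, we have $X^j-X^{j-1}\le1$. The free move preserves the conditional mean of $W^j$, so $A^0_U=1$ and

$$A^j_U=1+\frac\lambda{1+\lambda}\sum_{u=1}^U\mathbb E[W^j_u\Delta^j_u]. \tag{12}$$

In particular, $A^j_U$ is nondecreasing in $U$.

Fix $j\ge1$. Write $W=W^{j-1}$ and $G=X^j-X^{j-1}$, so that $W^j=(1+\lambda)^GW$. Let $H_u$ indicate that pointers $j-1$ and $j$ await different letters at time $u$. We claim that

$$\frac{\lambda^2}{q+\lambda}\sum_{u<U}\mathbb E[W_uH_u]=(1+o(1))A^j_U+O(xA^{j-1}_U). \tag{13}$$

The free move changes $\mathbb E[WG]$ by $-\frac\lambda{q+\lambda}\mathbb E[W_uH_u]$. The pushes change $WG$ by at least $W_{u+1}(\Delta^j_{u+1}-\Delta^{j-1}_{u+1})$. Sum over $u<U$, multiply by $\lambda$ and use (12). This shows that the left side of (13) is at least

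$$A^j_U-1-2A^{j-1}_U-\lambda\,\mathbb E[W_UG_U].$$

For large $n$, every $G\ge0$ satisfies $\lambda G\le x+xe^{-x/2}(1+\lambda)^G$. Hence $\lambda\,\mathbb E[W_UG_U]\le xA^{j-1}_U+o(A^j_U)$. This proves one direction of (13).

For the other direction, put $g=\lceil\sqrt n\rceil$ and consider $W\min(G,g)$. The free move lowers its mean by at least $\frac\lambda{q+\lambda}\mathbb E[W_uH_u;\,G_u\le g]$. The pushes raise it by at most $W_{u+1}(\Delta^j_{u+1}+\lambda g\Delta^{j-1}_{u+1})$. It starts at zero and stays nonnegative, so (12) gives

$$\frac{\lambda^2}{q+\lambda}\sum_{u<U}\mathbb E[W_uH_u;\,G_u\le g]\le(1+\lambda)A^j_U+O(xA^{j-1}_U).$$

The terms with $G_u>g$ add at most

$$\lambda^2U(1+\lambda)^{-g}A^j_U\le qx^2e^{-x/2}A^j_U=o(A^j_U).$$

This proves (13).

Appendix B shows that, uniformly in $U$,

$$\lambda^2\sum_{u<U}\mathbb E[W_uH_u]=(\beta+o(1))\lambda^2\sum_{u<U}A^{j-1}_u+o(A^j_U). \tag{14}$$

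Combining (13) and (14), we obtain

$$A^j_U=(\beta+o(1))\frac{\lambda^2}q\sum_{u<U}A^{j-1}_u+O(xA^{j-1}_U).$$

The lemma follows by induction on $j$. ∎

**Remark 1.** Suppose that $\boldsymbol\omega$ has a fixed period $P$. Deleting $P$ consecutive symbols from it leaves its prefix of length $n-P$. Every element of $\mathcal B(\boldsymbol\omega)$ therefore contains $\boldsymbol\omega_{[1,n-kP]}$. Under (1), Lemma 1 gives $|\mathcal B(\boldsymbol\omega)|\sim V$, and no ball is smaller than $V$. Thus the cyclic sequence, which has the largest deletion ball, has an asymptotically smallest ball in this range.

**Example 1.** Assume (1). For $q=2$ we have $c_2=1$, so the best center of run density $\alpha\in(0,1)$ asymptotically reaches the fraction $(1-\alpha^2)^k$ of the maximum. For the DNA alphabet, $c_4=5/27$. A strand with no two equal adjacent bases reaches at most the fraction $(22/27)^k+o(1)$.

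## V. Concluding Remarks

For fixed numbers of deletions and substitutions and output length $qn-h$ with $\sqrt n\ll h\ll n$, we found the asymptotic size of the largest error ball, both overall and at each run density in $(0,1)$. At a given output length, this size depends on $s$ and $d$ only through $s+d$, and it decreases with the run density.

Our results do not give the maximum when $h=O(\sqrt n)$, when $h/n$ tends to a positive constant, or when $k$ grows with $n$. It would be interesting to know how the optimal run density varies with $t/n$ on the whole interval $(0,q-1)$. Corollary 1 shows that it tends to zero at the right endpoint.

## Appendix A: Proof of (6)

Let $K=\lfloor1/\lambda\rfloor$ and $a>K$. Extend $\mathbf v$ to an infinite sequence, allow pushes everywhere, and do not stop the process. If the pair lands on $(a,a)$, then $Y-X=1$ just after $X$ reaches $a$. We bound the probability of the latter event.

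Condition on the state when $X$ reaches $a-K$. From then until $X$ reaches $a$, the tilted law has density at most $(1+\lambda)^K\le e$. It is therefore enough to work with the untilted law.

We use a Gaussian barrier. Comparison functions for related bounds on controlled martingales appear in [15]. Put

$$w=\sqrt K+a-X,\qquad g=Y-X-\tfrac12,\qquad \psi(w,g)=w^{-\varepsilon/2}e^{-g^2/(4w)}.$$

Let $\sigma=1$ if $v_X\ne v_Y$, and let $\sigma=\varepsilon$ otherwise. The pair $(w,g)$ jumps to $(w-1,g)$ at rate $1-\sigma$. It jumps to each of $(w-1,g-1)$ and $(w,g+1)$ at rate $\sigma$. A push replaces $g=-\frac12$ by $\frac12$ and does not change $\psi$.

The derivatives $\psi_{ww}$, $\psi_{wg}$ and $\psi_{ggg}$ are $O(w^{-(3+\varepsilon)/2})$, uniformly in $g$ and for $w\ge1$. By Taylor's formula, the drift of $\psi$ equals, up to an error of that order,

$$-\psi_w+\sigma\psi_{gg}=\Big(\frac{\varepsilon-\sigma}{2w}-\frac{(1-\sigma)g^2}{4w^2}\Big)\psi\le0 .$$

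The pointer $X$ spends mean time 1 at each position. Summing the errors over $w$, the expected final value of $\psi$ is at most

$$K^{-\varepsilon/2}+O(K^{-(1+\varepsilon)/4}).$$

If the final gap is 1, the final value is at least $\frac12K^{-\varepsilon/4}$. Markov's inequality bounds the probability by $O(K^{-\varepsilon/4})$. ∎

## Appendix B: Proof of (14)

Fix an integer $K\ge1$. Constants in $O_K(\cdot)$ may also depend on $\alpha$ and $\delta$.

Let $\mathcal F^i_u$ be generated by $\mathbf y_{[1,u]}$ and the source states up to position $X^i_u+1$. For fixed $\mathbf y_{[1,u]}$, the event $X^i_u\ge a$ depends only on $\boldsymbol\omega_{[1,a]}$. So $X^i_u+1$ is a stopping time of the source. Given $\mathcal F^i_u$, the source continues from that position as the original Markov chain, independently of the unread symbols of $\mathbf y$.

*1) Pushes and small gaps are rare.* Let $P_u$ be the event that pointer $j-1$ or $j$ is pushed during the $2K+2$ steps after time $u$. Over this many steps, each weight changes by a factor $1+O_K(\lambda)$. Hence (12) gives

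$$\sum_{u<U}\mathbb E[W_u;\,P_u]=O_K(A^j_U/\lambda). \tag{15}$$

Suppose that $G_u<K$, and put $a=X^{j-1}_u+1$ and $b=X^j_u+1$. Given $\mathcal F^j_u$, the following two events occur together with probability at least a positive constant that depends only on $q,K,\alpha,\delta$:

- $\boldsymbol\omega_{[b+1,b+K+2]}=0^{K+1}1$;
- the next symbols of $\mathbf y$ are $\omega_a,\ldots,\omega_{b+K+1},0$.

This takes at most $2K+2$ steps. Pointer $j-1$ advances at each step before the last, so the gap stays below $K$ until then. By (11), pointer $j$ has passed the symbol $\omega_{b+K+2}=1$ after the last step. Since the gap was below $K$, the symbol read when it did so was $0$. That move was a push, so $P_u$ holds. Therefore

$$\sum_{u<U}\mathbb E[W_u;\,G_u<K]=O_K(A^j_U/\lambda). \tag{16}$$

*2) A free pointer forgets its initial state.* For $\mathbf y'\in\Sigma_q^K$, let $\mathbf g(\mathbf y',\xi)\in\mathbb R^q$ be the law of the letter awaited by a free pointer that starts in source state $\xi$ and reads $\mathbf y'$. Put $\xi^0=(0,0)$.

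For fixed $\mathbf y'$, the state at the awaited position is a time-inhomogeneous Markov chain. While it reads a segment $01\ldots(q-1)$, it moves at least once. If its first move is to $\xi^0$, it stays there until the segment ends. So from every state it ends at $\xi^0$ with probability at least $\delta\nu(\xi^0)$.

In a uniform $\mathbf y'$, the number of such segments tends to infinity in probability as $K\to\infty$. Coupling at these segments gives

$$\mathbb E_{\mathbf y'}\max_\xi\|\mathbf g(\mathbf y',\xi)-\mathbf g(\mathbf y',\xi^0)\|_1\le\epsilon_K, \tag{17}$$

where $\epsilon_K\to0$. By convergence of the pair chain, we may enlarge $\epsilon_K\to0$ so that also, for every $\xi$,

$$\big|\mathbb E_{\mathbf y'}\langle\mathbf g(\mathbf y',\xi),\mathbf g(\mathbf y',\xi^0)\rangle-(1-\beta)\big|\le\epsilon_K. \tag{18}$$

*3) Averaging.* Start free pointers from $X^{j-1}_u$ and $X^j_u$, and let them read $\mathbf y'=\mathbf y_{[u+1,u+K]}$. Let $c$ and $c'$ be the letters that they then await.

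If $G_u\ge K$, then $c$ is determined by $\mathcal F^j_u$ and $\mathbf y'$. Given these, $c'$ has law $\mathbf g(\mathbf y',\xi_{X^j_u+1})$. By (17),

$$\mathbb E[W_u;\,c=c']=\mathbb E[W_u\,\mathbf g_c(\mathbf y',\xi^0)]+O\big(\epsilon_KA^{j-1}_u+\mathbb E[W_u;\,G_u<K]\big).$$

The weight $W_u$ is $\mathcal F^{j-1}_u$-measurable. Given $\mathcal F^{j-1}_u$ and $\mathbf y'$, the letter $c$ has law $\mathbf g(\mathbf y',\xi_{X^{j-1}_u+1})$. By (18), the first term on the right is $(1-\beta+O(\epsilon_K))A^{j-1}_u$.

Outside $P_u$, we have $H_{u+K}=\mathbb 1[c\ne c']$. Also $W_{u+K}=(1+O_K(\lambda))W_u$, and shifting the range of summation by $K$ costs $O_K(A^j_U)$. Together with (15) and (16), this gives

$$\sum_{u<U}\mathbb E[W_uH_u]=\big(\beta+O(\epsilon_K)+O_K(\lambda)\big)\sum_{u<U}A^{j-1}_u+O_K(A^j_U/\lambda).$$

Multiply by $\lambda^2$, and let $K\to\infty$ sufficiently slowly as $\lambda\to0$. This proves (14). ∎
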